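# Asymptotic Limits of Priority for Retrial Calls in a Multiserver Queue with Guard Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kajiwara and Phung-Duc proposed letting retrial calls use the guard channel of a base station, in order to reduce the number of retrials per call. We study how far the tail of this number can be reduced. The station has $c$ channels, exponential holding times of rate $\nu$, Poisson arrivals of rate $\lambda<c\nu$ and exponential retrial times of rate $\mu$. Put $\gamma=(c\nu-\lambda)/\mu$.

We prove that, under every nonanticipating admission policy, the fraction of calls that redial more than $k$ times is at least $\exp(-\gamma k+a\log^2k)$ for large $k$, where $a>0$ does not depend on the policy. When the load exceeds an explicit threshold, we construct a policy, tuned to $k$, that attains this bound up to the value of $a$. Under the same condition, a single policy attains the decay rate $\gamma$. Both policies use one guard channel and the number of attempts made by each call. We also show that the original rule has decay rate at most $\log(1+(\sqrt{c\nu}-\sqrt\lambda)^2/\mu)$. This is smaller than $\gamma$ by a factor that is unbounded in heavy traffic.

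## 1. Introduction

This paper is about the number of times a call has to redial before it obtains a channel at a base station. A retrial queue has no waiting room. A refused call stays in an orbit and tries again after a random time, and the station can admit it only at the moment of an attempt. Tran-Gia and Mandjes [2] study such models with guard channels for handover calls, and Phung-Duc [3] surveys the field.

Kajiwara and Phung-Duc [1] introduce a model in which the station recognizes redials and lets them share the guard channel with handover calls. They expand the rate matrices of the resulting Markov chain and bound the tail of the orbit size. Their reason for the priority is to reduce the number of retrials per customer, but this quantity is not analysed in [1]. We ask how small any admission rule can make its tail, and how close the rule of [1] comes.

Artalejo and Lopez-Herrero [4] obtain the distribution of the number of retrials under the usual admission rule. Economou and Lopez-Herrero [5] study waiting times under a given guard channel rule. We know of no earlier result that optimizes the tail of the number of retrials over admission policies.

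The closest results concern delays in ordinary light-tailed queues. There, first-come first-served has the best decay rate (Stolyar and Ramanan [6], Boxma and Zwart [7]). For the M/G/1 queue the best tail is asymptotically a constant times an exponential, and Yu and Scully [8] find the constant. These results let the server start any waiting customer at once. A base station that prefers particular calls must instead keep a channel idle until one of them redials, so its priorities cost capacity.

We obtain three results. Write $\gamma=(c\nu-\lambda)/\mu$ and $\rho=\lambda/(c\nu)<1$. First, under every policy the fraction of calls with more than $k$ redials is at least $\exp(-\gamma k+a\log^2k)$ for large $k$ (Theorem 3.1). The second term accounts for the lost capacity. It shows that no policy comes within a polynomial factor of $e^{-\gamma k}$.

Second, above an explicit load threshold we construct a matching policy. The smallest achievable fraction is then

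$$\exp\bigl(-\gamma k+\Theta(\log^2k)\bigr)$$

(Corollary 5.1). A load condition is needed (Proposition 3.1). For the parameters of an example in [1], the formula holds for $\rho\ge0.40$ and fails for $\rho\le0.37$.

Third, any rule that treats all redials alike, including that of [1], has a decay rate smaller than $\gamma$ by a factor of at least $(1+\sqrt\rho)/(1-\sqrt\rho)$ (Theorem 3.2). To reach the rate $\gamma$, the station must therefore distinguish among redials.

Section 2 defines the model and Section 3 gives the lower bounds. Section 4 constructs the policy and Section 5 bounds its tail. Section 6 evaluates the decay rates in an example, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2. Model and Formulation

### 2.1 Model

We use the traffic model of [1]. There are $c\ge2$ channels. Handover calls and fresh calls arrive in independent Poisson streams of rates $\lambda_1>0$ and $\lambda_2\ge0$, with $\lambda=\lambda_1+\lambda_2<c\nu$. The system starts empty.

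Each call carries a Poisson clock of rate $\mu$, started at its arrival. The *count* of the call is the number of ticks so far. While the call waits in the orbit, every tick is a redial. After admission the clock keeps running without effect. Let $K$ be the count at admission, with $K=\infty$ if the call is never admitted.

Each channel carries a Poisson clock of rate $\nu$. A tick releases the channel if it is busy and is *wasted* otherwise. All clocks are independent, and an admitted call takes the lowest-numbered idle channel. Let $C(t)$ be the number of busy channels at time $t$. We write $\mathrm{Po}(x)$ for a Poisson variable with mean $x$.

### 2.2 Admission policies

A *policy* $\sigma$ decides whether to admit each attempt that finds an idle channel. It may use the whole past and independent randomization. It must admit the first attempt of a handover call whenever a channel is idle. Calls are never interrupted or discarded.

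The *original rule* is that of [1]. It admits the first attempt of a fresh call if at least two channels are idle, and any other attempt if at least one is idle.

Let $\underline p_\sigma(k)$ and $\overline p_\sigma(k)$ be the lower and upper limits, as $t\to\infty$, of

$$\frac1{\lambda t}\,\mathsf E\,\#\{\text{calls arriving in }[0,t]\text{ with }K>k\}.$$

Let $\kappa$ be the unique root in $(0,c\nu)$ of

$$\frac\kappa c+\frac{\lambda_1\kappa}{c\nu-\kappa}=\mu. \tag{2.1}$$

Besides $\gamma=(c\nu-\lambda)/\mu$, we use the three rates

$$\gamma_0=\log\Bigl(1+\frac{(\sqrt{c\nu}-\sqrt\lambda)^2}\mu\Bigr),\qquad \gamma_-=\log\Bigl(1+\frac\kappa\mu\Bigr),\qquad \gamma_+=\log\Bigl(1+\frac{c\nu}\mu\Bigr).$$

All asymptotic statements are for $k\to\infty$ with the model parameters fixed. In the proofs and in the construction of the policy, we choose the time unit so that $\mu=1$.

## 3. Asymptotic lower bounds

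In this section, Theorem 3.1 and Proposition 3.1 apply to all policies. Theorem 3.2 gives a stronger bound for a class that contains the original rule.

Divide time into windows of length $T$. Fix a window, condition on the history before it, and relabel it $(0,T]$. Calls arriving in it are *new*, and $S(t)$ is the number of channel ticks in $(0,t]$. At most $S(t)+c$ calls are admitted in $(0,t]$.

Let $\mathcal M$ be the event that some new call has its $k$-th redial refused within the window. If $\mathsf P(\mathcal M)\ge p$ for every window and history, then

$$\underline p_\sigma(k)\ge p/(\lambda T). \tag{3.1}$$

For Theorem 3.1, take $T=k/(1-\rho)$ and $z=1/\rho$. The *deadline* of a new call is the time of its $k$-th tick, and the call is *due* if its deadline is at most $T$. Let $\Gamma_k$ be a sum of $k$ independent unit exponentials. The number $A$ of due calls is Poisson with mean $\lambda T'$, where

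$$T'=\mathsf E(T-\Gamma_k)^+=T-k+o(1),\qquad T'\ge T-k=\rho T.$$

The new calls, together with their clocks, form a Poisson process. Define a measure $\mathsf Q$ by multiplying the intensity of the due calls by $z$ and giving each channel clock the rate $\rho\nu$. This is the classical exchange of arrival and service rates, applied only to the due calls. Since $\lambda(z-1)=c\nu(1-\rho)=\gamma$, we have

$$\frac{d\mathsf P}{d\mathsf Q}=z^{S(T)-A}e^{-\gamma(T-T')}\ge z^{S(T)-A}e^{-\gamma k}. \tag{3.2}$$

The next lemma says that a surplus of $\varepsilon\log^2k$ channel ticks almost never suffices to meet all deadlines.

**Lemma 3.1.** *There is $\varepsilon>0$ such that, with $w=\lfloor\varepsilon\log^2k\rfloor$ and $\mathcal E=\{S(T)-A=w\}$,*

$$\mathsf Q(\mathcal E\setminus\mathcal M)=o(1/k),$$

*uniformly in the policy and the history.*

*Proof.* See Appendix A. ∎

**Theorem 3.1.** *There are $a>0$ and $k_0$, depending only on the model parameters, such that every policy $\sigma$ satisfies*

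$$\underline p_\sigma(k)\ge\exp(-\gamma k+a\log^2k),\qquad k\ge k_0.$$

*Proof.* Under $\mathsf Q$, the variables $A$ and $S(T)$ are independent and Poisson, with means $\lambda T+o(1)$ and $\lambda T$. Stirling's formula gives

$$\mathsf Q(\mathcal E)\ge\mathsf Q(A=\lfloor\lambda T\rfloor)\,\mathsf Q(S(T)=\lfloor\lambda T\rfloor+w)=\Omega(1/k).$$

By Lemma 3.1, $\mathsf Q(\mathcal E\cap\mathcal M)=\Omega(1/k)$. Hence (3.2) gives $\mathsf P(\mathcal M)=\Omega(z^we^{-\gamma k}/k)$. By (3.1), the claim holds for any $a<\varepsilon\log z$. ∎

**Proposition 3.1.** *There is $p_0>0$ such that $\underline p_\sigma(k)\ge p_0e^{-\gamma_+k}$ for every policy $\sigma$ and every $k$.*

*Proof.* With some probability $p_0>0$, a unit interval contains at least $c$ handover arrivals and no channel tick. Thus $\mathsf P(C(t)=c)\ge p_0$ for $t\ge1$. Since arrivals are Poisson, at least a fraction $p_0$ of them find all channels busy. Such a call redials $k$ times before the next channel tick with probability $(1+c\nu)^{-k}$. ∎

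**Definition 3.1.** A policy has *depth* $m$ if it treats alike all calls that have already redialled at least $m$ times. Precisely, there is a predictable process $\chi(t)\in\{0,1\}$ such that a redial of such a call at time $t$ is admitted if and only if $\chi(t)=1$.

The original rule has depth $0$. So do its versions with several guard channels, with or without priority for redials.

**Theorem 3.2.** *If the policy $\sigma_k$ has depth $m_k=o(k)$, then*

$$\underline p_{\sigma_k}(k)\ge\exp(-\gamma_0k-o(k)).$$

*Proof.* See Appendix B. ∎

**Remark 3.1.** The constant $(\sqrt{c\nu}-\sqrt\lambda)^2$ is the decay rate of a busy period. It also governs delays under random order of service [9], and Appendix B adapts the change of measure used for processor sharing in [10]. From $\log(1+x)\le x$ we obtain

$$\frac\gamma{\gamma_0}\ge\frac{1+\sqrt\rho}{1-\sqrt\rho}.$$

## 4. Gated policy

In this section, we construct a policy that serves the calls with the largest counts in groups. A large group wastes little capacity per call, because some member redials soon after each release. The last few members of a group receive the guard channel while the next group starts. The moving gate resembles the moving window of the first-come first-served splitting algorithm for random access [11, Section 4.3], with counts in place of arrival times.

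### 4.1 Algorithm

Fix a target rate $\beta$ with $0<\beta\le\gamma$ and $\beta<\gamma_-$. For $0\le s<c\nu$, put

$$z_s=\frac{c\nu}{c\nu-s},\qquad \psi(s)=\lambda(z_s-1).$$

We have $e^\beta-1<\kappa$. By (2.1), we can therefore fix $\theta>\beta$, $s_1<\kappa$ and $0<\eta\le1/2$ such that

$$e^\theta-1+2\eta\le s_1,\qquad \frac{s_1}c+\lambda_1(z_{s_1}-1)\le1-\eta. \tag{4.1}$$

Next, fix integers

$$B\ge2s_1+2\lambda_1(z_{s_1}-1),\qquad \ell\ge\frac{2B}\eta\log z_{s_1}. \tag{4.2}$$

The policy has two further parameters, an integer $m\ge0$ and a function $D:[0,\infty)\to[6,\infty)$. Each waiting call is *unmarked*, *marked* or *urgent*, and it is unmarked when it joins the orbit.

**Algorithm 1 (Gated policy).** Set $t_0=h_0=0$. Round $b=0,1,\dots$ starts at time $t_b$ and has three steps.

1. *Gate.* Put $D_b=D(h_b)$ and $y_b=(h_b-\lfloor D_b\rfloor)^+$. Mark every unmarked waiting call whose count is at least $m+y_b$.
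2. *Closed phase.* This phase lasts until at most $B$ marked or urgent calls are waiting. Let $\tau_b\ge0$ be its length. At its end, the remaining marked calls become urgent.
3. *Open phase.* Put $T_b=\lceil\tau_b\rceil+\ell$ and $h_{b+1}=y_b+T_b$. This phase lasts until $t_{b+1}=t_b+T_b$.

Attempts are treated by the original rule, with two exceptions.

- In a closed phase, first attempts of fresh calls and redials of unmarked calls are refused.
- While an urgent call is waiting, a redial of a non-urgent call is refused unless at least two channels are idle.

There are never more than $B$ urgent calls. The policy acts as the original rule whenever all waiting calls have count less than $m$.

### 4.2 Analysis of one round

Let $\mathcal F_t$ be the whole history up to time $t$, and let $n_b$ be the number of calls marked at $t_b$.

**Lemma 4.1.** *There is $A_1\ge1$, independent of $m$ and $D$, such that $\Phi_s(n)=A_1(n+1)^Bz_s^n$ satisfies*

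$$\mathsf E[e^{sT_b}\mid\mathcal F_{t_b}]\le\Phi_s(n_b),\qquad 0\le s\le s_1.$$

*For each call marked at $t_b$, the number $R$ of its redials after $t_b$ satisfies*

$$\mathsf E[e^{\theta R}\mid\mathcal F_{t_b}]\le\Phi_{s_1}(n_b).$$

*Proof.* See Appendix C. ∎

Let $\mathcal G_b$ be the $\sigma$-field generated by $T_0,\dots,T_{b-1}$. It determines $t_b$, $h_b$ and $y_b$. Let $\mathcal U_b$ be the set of calls that arrive before $t_{b+1}$ and have been neither marked nor admitted by time $t_b+\tau_b$. Let $U_{b,j}$ be the number of these calls whose count at $t_{b+1}$ is $j$.

**Lemma 4.2.** *Given $\mathcal G_{b+1}$, the sequence $(U_{b,j})_{j\ge0}$ is stochastically dominated by independent Poisson variables with means*

$$\lambda\,\mathsf P\bigl(m+y_b+\mathrm{Po}(T_b)>j\bigr),$$

*where $y_b$ and $T_b$ are treated as constants.*

*Proof.* See Appendix D. ∎

Put $\xi_b=T_{b-1}/D_b$, with $T_{-1}=0$. We have $n_{b+1}\le\sum_{j\ge m+y_{b+1}}U_{b,j}$. The corresponding means in Lemma 4.2 add up to

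$$\lambda\,\mathsf E\bigl(y_b+\mathrm{Po}(T_b)-y_{b+1}\bigr)^+\le\lambda\,\mathsf E\bigl(\mathrm{Po}(T_b)-T_b+D_{b+1}\bigr)^+\le\lambda(D_{b+1}+\xi_{b+1}). \tag{4.3}$$

The last step uses $(x+d)^+\le x+d+x^2/(4d)$.

For $x\ge0$, exponential tilting gives

$$\mathsf E\,\Phi_s(1+\mathrm{Po}(\lambda x))=A_1z_se^{\psi(s)x}\,\mathsf E(2+\mathrm{Po}(\lambda z_sx))^B.$$

The last expectation is $O((1+x)^B)$, uniformly for $s\le s_1$. Also $(1+d+\xi)^B\le(2d)^Be^{B\xi}$ for $d\ge6$ and $\xi\ge0$. So there is $L\ge1$, independent of $m$ and $D$, such that for these $d,\xi$ and $0\le s\le s_1$,

$$\mathsf E\,\Phi_s\bigl(1+\mathrm{Po}(\lambda(d+\xi))\bigr)\le d^Le^{\psi(s)d+L\xi}\le e^{2Ld+L\xi}. \tag{4.4}$$

Combining the two lemmas with (4.3), (4.4) and $n_0=0$, we obtain

$$\mathsf E[e^{sT_b}\mid\mathcal G_b]\le D_b^Le^{\psi(s)D_b+L\xi_b}\le e^{2LD_b+L\xi_b},\qquad 0\le s\le s_1. \tag{4.5}$$

## 5. Asymptotic upper bound

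In this section, we bound the tail of $K$ under Algorithm 1. Put

$$H=\frac{4c\nu(L+1)}\beta,\quad M=\frac{2L+1}\eta,\quad \omega=\min\Bigl\{\theta-\beta,\frac\beta4\Bigr\},\quad \delta=\min\Bigl\{\frac1{2M},\frac\omega{6L}\Bigr\}.$$

Fix $D_0\ge6$ so large that

$$\frac{4H\log D_0}{D_0}\le\beta,\qquad \frac L{D_0}\le\eta,\qquad \frac{2e^{\beta+2LM}}{D_0}+e^{-D_0}\le\frac12. \tag{5.1}$$

We call $D$ a *width function* if $D(x)\ge D(0)=D_0$ and $|D(x)-D(x')|\le\delta|x-x'|$ for all $x,x'$. For such a function, define

$$g(x)=\frac{\log D(x)}{D(x)},\qquad F(x)=\beta x-H\int_0^xg(u)\,du,\qquad V_b=e^{F(h_b)+L\xi_b}.$$

By (5.1), $\beta/2\le F'\le\beta$.

**Lemma 5.1.** *For every width function and every $m$, we have $\sup_b\mathsf EV_b\le2e^{4LD_0+L}$.*

*Proof.* See Appendix E. ∎

**Theorem 5.1.** *Let $0<\beta\le\gamma$ and $\beta<\gamma_-$. There is a constant $A_2$ such that, for every width function $D$ and all integers $k\ge m\ge0$, the gated policy $\sigma$ satisfies*

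$$\overline p_\sigma(k)\le A_2\exp\Bigl(-\beta(k-m)+H\int_0^{k-m}\frac{\log D(x)}{D(x)}\,dx+6L\,D(k-m)\Bigr).$$

*Proof.* Let $\mathcal A_b\subset\mathcal U_b$ consist of the calls of $\mathcal U_b$ that are admitted in the open phase of round $b$ or marked at $t_{b+1}$. For $\alpha\in\{\beta/4,\theta\}$, put

$$Z_b(\alpha)=\sum_{i\in\mathcal A_b}e^{\alpha(K_i-m-h_b)}.$$

For $i\in\mathcal A_b$, the value $K_i$ is at most the count at $t_{b+1}$ plus the number of later redials. Since $h_b\ge y_b$, Lemma 4.1 gives

$$\mathsf E[Z_b(\alpha)\mid\mathcal F_{t_{b+1}}]\le\Phi_{s_1}\Bigl(\sum_{j\ge m+y_{b+1}}U_{b,j}\Bigr)\sum_{j\ge0}U_{b,j}\,e^{\alpha(j-m-y_b)}.$$

The right side increases in each $U_{b,j}$, so Lemma 4.2 applies. The means in that lemma, weighted by $e^{\alpha(j-m-y_b)}$, add up to at most $\lambda e^{(e^\alpha-1)T_b}/(e^\alpha-1)$. A Poisson variable $U$ satisfies $\mathsf E[Uf(U)]=\mathsf EU\,\mathsf Ef(U+1)$. With (4.3) and (4.4), this yields

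$$\mathsf E[Z_b(\alpha)\mid\mathcal G_{b+1}]\le\frac{4\lambda}\beta\exp\bigl((e^\theta-1)T_b+2LD_{b+1}+L\xi_{b+1}\bigr).$$

We have $D_{b+1}\le2D_b+\delta T_b$, $2L\delta\le\eta$ and $L\xi_{b+1}\le\eta T_b$. By (4.1), the exponent is at most $s_1T_b+4LD_b$. Hence (4.5) gives

$$\mathsf E[Z_b(\alpha)\mid\mathcal G_b]\le\frac{4\lambda}\beta e^{6LD_b+L\xi_b}. \tag{5.2}$$

Put $k'=k-m$. The number of calls in $\mathcal A_b$ with $K>k$ is at most $e^{\alpha(h_b-k')}Z_b(\alpha)$. Choose $\alpha=\theta$ if $h_b\le k'$, and $\alpha=\beta/4$ otherwise. In both cases, the bounds on $F'$ and the choice of $\delta$ give

$$\alpha(h_b-k')\le F(h_b)-F(k')-\omega|h_b-k'|,\qquad 6LD_b\le6LD(k')+\omega|h_b-k'|.$$

It follows from (5.2) that

$$\mathsf E\,\#\{i\in\mathcal A_b:K_i>k\}\le\frac{4\lambda}\beta\,e^{-F(k')+6LD(k')}\,\mathsf EV_b. \tag{5.3}$$

Finally, let $b=\lceil t\rceil$, so that $t_b\ge t$. A call that arrives in $[0,t]$ and has $K>k$ belongs to one of $\mathcal A_0,\dots,\mathcal A_{b-1}$ or to $\mathcal U_b$. By Lemma 4.2, $\mathsf E|\mathcal U_b|\le\lambda(m+\mathsf Eh_{b+1})$. This is bounded in $b$, by Lemma 5.1 and $F(x)\ge\beta x/2$. Summing (5.3), applying Lemma 5.1, dividing by $\lambda t$ and letting $t\to\infty$ proves the theorem. ∎

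**Corollary 5.1.** *Suppose that $\gamma<\gamma_-$, or equivalently $\rho>1-\mu\gamma_-/(c\nu)$.*

*(i) Both $\inf_\sigma\underline p_\sigma(k)$ and $\inf_\sigma\overline p_\sigma(k)$ are of the form*

$$\exp\Bigl(-\frac{c\nu-\lambda}\mu\,k+\Theta(\log^2k)\Bigr).$$

*This order is attained by a policy, depending on $k$, that acts as the original rule whenever all waiting calls have redialled fewer than $\log^2k$ times.*

*(ii) There is a single policy $\sigma$ with $\overline p_\sigma(k)\le\exp\bigl(-\gamma k+O(\sqrt{k\log k})\bigr)$.*

*Proof.* The lower bound is Theorem 3.1. For the upper bounds, apply Theorem 5.1 with $\beta=\gamma$.

For (i), take $m=\lceil\log^2k\rceil$, $k'=k-m$ and $D(x)=D_0+\delta\min\{x,|k'-x|\}$. Then $D(k')=D_0$ and $\int_0^{k'}g\le\delta^{-1}\log^2(D_0+\delta k)$.

For (ii), take $m=0$ and $D(x)=D_0+\delta\sqrt{x\log(1+x)}$. The square root is increasing, concave and at most $x$, so $D$ is a width function. Both $D(k)$ and $\int_0^kg$ are $O(\sqrt{k\log k})$. ∎

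**Remark 5.1.** By Proposition 3.1, both parts of the corollary fail when $\gamma>\gamma_+$. At every load $\rho<1$, the best decay rate lies between $\min\{\gamma,\gamma_-\}$ and $\min\{\gamma,\gamma_+\}$. For the lower estimate, use the width function of (ii) with any permitted $\beta$.

The two thresholds are close when $\mu\ge\nu$ and $\lambda_1/\mu$ is small. Indeed, with $x=\kappa/(c\nu)$, equation (2.1) then gives $\lambda_1\ge\mu(1-x)^2$. By concavity of the logarithm,

$$\gamma_-\ge x\gamma_+\ge\bigl(1-\sqrt{\lambda_1/\mu}\bigr)\gamma_+.$$

## 6. Numerical results

We evaluate the rates for the parameters of Section 6.2 of [1], namely $c=100$, $\mu=1$, $\nu=1/70$ and $\lambda_1=1/25$. The load is varied through $\lambda_2$, and the example in [1] has $\rho=0.7$.

Here $\kappa\approx1.373$, $\gamma_-\approx0.864$ and $\gamma_+\approx0.887$. Thus Corollary 5.1 applies for $0.40\le\rho<1$, and its conclusions fail for $\rho\le0.37$. Table 1 compares the optimal decay rate with the bound for the original rule. These are asymptotic rates, and they do not estimate the gain for small $k$.

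**Table 1.** Decay rates of the number of retrials.

| $\rho$ | Original rule, at most $\gamma_0$ | Optimal rate $\gamma$ | $\gamma/\gamma_0$ |
|---|---|---|---|
| 0.5 | 0.1156 | 0.7143 | 6.2 |
| 0.7 | 0.0374 | 0.4286 | 11.5 |
| 0.9 | 0.00375 | 0.1429 | 38.0 |

## 7. Concluding Remarks

We have bounded the tail of the number of retrials from below for every admission policy in the traffic model of [1]. When $\gamma<\gamma_-$, a gated policy with one guard channel matches both the decay rate and the order of the correction term.

Three questions remain open. The first is whether the term of order $\log^2k$ has a limiting constant. The second is whether a single policy attains this order for all $k$. The third is the optimal decay rate when $\gamma>\gamma_-$.

## Appendix A. Proof of Lemma 3.1

We show that meeting all deadlines needs idle time of order $\log k$ on each of about $\log k$ time scales. For an interval $I$, put $J(I)=\int_I\mathbf 1\{C(t)<c\}\,dt$. All estimates are uniform in the policy and the history.

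**Clock rates under $\mathsf Q$.** Given the arrival times, the clocks of the new calls are independent. The law of each is its original law weighted in proportion to $1+(z-1)\mathbf 1\{\text{due}\}$. By Doob's transform, a new call with count $j$ at time $t$ ticks at rate $\varphi(j+1,t)/\varphi(j,t)$, where

$$\varphi(j,t)=1+(z-1)\,\mathsf P\bigl(j+\mathrm{Po}(T-t)\ge k\bigr)\in[1,z].$$

Thus each such clock has $\mathsf Q$-intensity at most $z$.

**A backlog on every scale.** Let $r$ range over the numbers $k(\rho/4)^j$, $j\ge0$, that are at least $\sqrt k$. There are $\Theta(\log k)$ of them, and the intervals $I_r=(T-r,T-\rho r/4]$ are disjoint.

Fix $r$. A new call is *near* if it has arrived by $T-r$ and its count at that time is at least $k-(1-\rho/3)r$. With $\mathsf Q$-probability $1-O(k)e^{-\Omega(r)}$, the following hold.

1. $S(T)-S(T-r)\ge7\lambda r/8$.
2. At most $5\lambda r/8$ deadlines lie in $(T-\rho r/2,T]$.
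3. Every new call with deadline at most $T-\rho r/2$ is near.
4. Every near call has deadline at most $T-\rho r/4$.

Items 1 and 2 are Chernoff bounds for Poisson variables with means $\lambda r$ and at most $z\lambda\rho r/2=\lambda r/2$.

A call violating item 3 ticks at least $(1-\rho/3)r$ times in an interval of length $(1-\rho/2)r$. This includes calls arriving after $T-r$, because $k\ge r$. A call violating item 4 ticks fewer than $(1-\rho/3)r$ times in an interval of length $(1-\rho/4)r$. For a unit-rate clock, both events have probability $e^{-\Omega(r)}$. So the $\mathsf Q$-expected number of violating calls is at most $z\lambda Te^{-\Omega(r)}$.

Suppose that items 1–4 and $\mathcal E$ hold. The number of due calls not admitted by $T-r$ is at least

$$A-S(T-r)-c\ge7\lambda r/8-w-c.$$

By items 2 and 3, for large $k$ at least $n_r=\lambda r/5$ near calls are waiting at $T-r$. If $\mathcal M$ does not occur, item 4 shows that all near calls waiting at $T-r$ are admitted during $I_r$.

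**Idle time needed to clear the backlog.** This step is a coupon collector estimate. Condition on the history up to $T-r$, and suppose that at least $n_r$ near calls are waiting. Let $n(t)$ be the number of them that have not ticked during $(T-r,t]$ at a moment when a channel was idle. Put

$$u_r=\frac{\log n_r}{2z},\qquad x(t)=1-\exp\bigl(-z\,[u_r-J((T-r,t])]\bigr).$$

Stop at the end of $I_r$, or earlier if $J((T-r,t])$ reaches $u_r$.

While all channels are busy, $x$ and $n$ are constant. Otherwise $x'=-z(1-x)$, and $n$ decreases by one at rate at most $zn$. The drift of $x^n$ is then at most

$$-znx^{n-1}(1-x)+zn(x^{n-1}-x^n)=0.$$

Hence $x(t)^{n(t)}$ is a supermartingale, and it equals $1$ once $n(t)=0$. The probability that all these calls are admitted during $I_r$ while $J(I_r)<u_r$ is therefore at most

$$(1-n_r^{-1/2})^{n_r}\le e^{-\sqrt{n_r}}.$$

We now sum over $r$. There is $a_1>0$, independent of $\varepsilon$, such that for large $k$,

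$$J((0,T])\ge\sum_ru_r\ge a_1\log^2k \tag{A.1}$$

on $\mathcal E\setminus\mathcal M$, except on an event of $\mathsf Q$-probability $o(1/k)$.

**Wasted ticks.** Let $W$ be the number of wasted channel ticks in $(0,T]$. Outside $\mathcal M$ all due calls are admitted, so $A\le S(T)-W+c$. Thus $W\le w+c$ on $\mathcal E\setminus\mathcal M$.

Wasted ticks have $\mathsf Q$-intensity at least $\rho\nu\mathbf 1\{C(t-)<c\}$. Consequently $\mathsf E_{\mathsf Q}[2^{-W}e^{\rho\nu J((0,T])/2}]\le1$. The probability that (A.1) and $W\le w+c$ both hold is at most

$$2^{w+c}\exp\bigl(-\tfrac12\rho\nu a_1\log^2k\bigr).$$

With $\varepsilon=\rho\nu a_1/2$, this is $o(1/k)$. ∎

## Appendix B. Proof of Theorem 3.2

Fix $\varepsilon>0$ and put

$$q=\sqrt{\lambda c\nu},\qquad v=1+(\sqrt{c\nu}-\sqrt\lambda)^2,\qquad T=(1+\varepsilon)k/v.$$

We use windows of this length. Let $\tau$ be the first time at which a new call with count at least $m_k$ is waiting, and tag that call.

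Define a new measure $\mathsf Q$ as follows. Calls arrive at rate $q+\varepsilon$, with the same proportions of the two types. The channel clocks have total rate $q$. After $\tau$, the tagged clock has intensity $v(1-\chi(t))$. Every redial of the tagged call in $(\tau,T]$ is then refused. Expectations below are under $\mathsf Q$, and all estimates are uniform in the history.

Let $N(t)$ be the number of untagged new waiting calls with count at least $m_k$. Let $A(t)$ be the number of new calls up to time $t$, and let $Z(t)$ be the number of them with count less than $m_k$. Then

$$N(t)\ge A(t)-S(t)-Z(t)-c-1.$$

The difference $A(t)-S(t)$ has mean $\varepsilon t$ and variance $O(t)$. Also $\mathsf EZ(t)\le(q+\varepsilon)m_k=o(k)$. By the inequalities of Chebyshev and Markov, $\mathsf Q(N(uT)<\sqrt k)\to0$ for each $u\in(0,1]$. Therefore

$$\int_0^T\mathsf Q\bigl(N(t)<\sqrt k\bigr)\,dt=o(k).$$

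In particular $\mathsf E\min\{\tau,T\}=o(k)$, since $N(t)=0$ for $t<\tau$.

The calls counted by $N$ are admitted at rate $\chi N$. Hence $\mathsf E\int_0^T\chi N\,dt\le qT+c$, and

$$\mathsf E\int_0^T\chi\,dt\le\frac{qT+c}{\sqrt k}+o(k)=o(k).$$

The number of redials of the tagged call after $\tau$ thus has a compensator that, divided by $k$, tends to $1+\varepsilon$ in probability. Its martingale part has variance at most $vT$. Therefore $\mathsf Q(\mathcal M)\to1$.

Changing an intensity from $y$ to $x$ contributes relative entropy at rate $\iota(x,y)=x\log(x/y)-x+y$. The relative entropy $\mathcal H$ of $\mathsf Q$ with respect to $\mathsf P$ thus satisfies

$$\mathcal H\le T\bigl[\iota(q+\varepsilon,\lambda)+\iota(q,c\nu)+\iota(v,1)\bigr]+\mathsf E\int_0^T\chi\,dt.$$

As $\varepsilon\to0$, the bracket tends to $v\log v=v\gamma_0$. The data processing inequality for relative entropy gives

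$$\log\mathsf P(\mathcal M)\ge-\frac{\mathcal H+\log2}{\mathsf Q(\mathcal M)}.$$

Apply (3.1), let $k\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C. Proof of Lemma 4.1

**The closed phase.** Let $i$, $j$ and $u$ be the numbers of busy channels, marked calls and urgent calls. During the closed phase, $(i,j,u)$ is a Markov chain with $j+u>B$. Let $G$ be its generator. For $0\le s\le s_1$, write $z=z_s$ and define

$$f(i,j,u)=\binom{j+B}B\eta^{-u}z^{\,j+u+(i-c+2)^+}\ge1.$$

Admission of a marked, urgent or handover call multiplies $f$ by at most $j/(j+B)$, $\eta$ or $z$, respectively. A release divides $f$ by $z$ if $i\ge c-1$ and leaves it unchanged otherwise. Since $c\nu(1-1/z)=s$,

$$\frac{Gf}f\le\begin{cases}-s,&i=c,\\[2pt]-s+s/c+\lambda_1(z-1)-(1-\eta),&i=c-1,\ u\ge1,\\[2pt]\lambda_1(z-1)-(1-\eta)u-\dfrac{jB}{j+B},&\text{otherwise.}\end{cases}$$

The second line is at most $-s$ by (4.1). In the third line,

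$$(1-\eta)u+\frac{jB}{j+B}\ge\frac{u+\min\{j,B\}}2\ge\frac B2,$$

so that line is at most $-s$ by (4.2). Thus $e^{st}f$ is a supermartingale during the closed phase, and

$$\mathsf E[e^{s\tau_b}\mid\mathcal F_{t_b}]\le\eta^{-B}z_{s_1}^{B+2}(n_b+1)^Bz_s^{n_b}. \tag{C.1}$$

The first claim follows because $T_b\le\tau_b+\ell+1$.

Fix a marked call, and let $R_1$ count its refused redials in this phase. They occur at rate at most $1$ and do not change $(i,j,u)$. Since $e^\theta-1\le s_1$, the process $e^{\theta R_1(t)}f$ with $s=s_1$ is also a supermartingale. Hence $\mathsf E[e^{\theta R_1}\mid\mathcal F_{t_b}]$ is at most the right side of (C.1) with $s=s_1$.

**The urgent period.** Suppose that the call becomes urgent. Condition on the history at that moment and measure time from it. Let $R_2(t)$ count its refused redials since then, and put $x=z_{s_1}$. Define

$$Y(t)=e^{\theta R_2(t)}x^{\,u(t)+\mathbf 1\{C(t)=c\}}$$

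while the call waits, and $Y(t)=0$ afterwards.

First ignore the conversions of marked calls into urgent ones. If all channels are busy, the drift of $Y$ is $(e^\theta-1-s_1)Y\le-\eta Y$.

If a channel is idle, the call is admitted at rate $1$. Admission of another urgent call does not increase $Y$. Apart from urgent calls, only a handover arrival can take the last channel. The drift is therefore at most $(\lambda_1(x-1)-1)Y\le-\eta Y$.

The conversions at the end of one closed phase multiply $Y$ by at most $x^B$. Ends of closed phases are at least $\ell$ apart, and time $0$ is one of them. So there are at most $t/\ell$ of them in $(0,t]$. By (4.2),

$$\mathsf EY(t)\le x^{B+1}x^{Bt/\ell}e^{-\eta t}\le x^{B+1}e^{-\eta t/2}.$$

In particular, the call is admitted almost surely. Its admission rate is at most $1$, so the final value of $R_2$ satisfies

$$\mathsf Ee^{\theta R_2}\le\int_0^\infty\mathsf EY(t)\,dt\le2x^{B+1}/\eta.$$

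Set $R_2=0$ if the call never becomes urgent. Then $R=R_1+R_2+1$, and the second claim follows. ∎

## Appendix D. Proof of Lemma 4.2

The lemma is an instance of the strong Markov property of Poisson processes for stopping sets [13]. We give a direct proof from the multivariate Mecke equation [12, Theorem 4.4]. For a Poisson process $\Pi$ with finite diffuse intensity $\Lambda$ and a measurable $f\ge0$, that equation gives

$$\mathsf E\sum_{X\subset\Pi}f(X,\Pi\setminus X)=\sum_{n\ge0}\frac1{n!}\int\mathsf Ef(\{x_1,\dots,x_n\},\Pi)\,\Lambda(dx_1)\cdots\Lambda(dx_n).$$

Condition on the channel clocks. Prescribe integer values of $T_0,\dots,T_b$, and let $\mathcal T$ be the event that they occur. Let $\Pi$ be the Poisson process of calls arriving before the resulting time $t_{b+1}$. Each point records an arrival time, a type and a clock.

Call a finite set $X$ of calls *consistent* if the input $X$ alone produces the prescribed values, and every call of $X$ is marked or admitted by time $t_b+\tau_b$. For consistent $X$, let $\mathcal Z(X)$ be the set of possible calls which, if added to $X$, would be neither marked nor admitted by that time.

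Algorithm 1 takes no notice of a call until it marks or admits it. Hence, for $X\subset\Pi$, the following two statements are equivalent.

- The event $\mathcal T$ occurs and $\mathcal U_b=\Pi\setminus X$.
- The set $X$ is consistent and $\Pi\setminus X\subset\mathcal Z(X)$.

For a measurable $\phi\ge0$, the Mecke equation and independence on disjoint sets now give

$$\mathsf E[\phi(\mathcal U_b);\mathcal T]=\sum_{n\ge0}\frac1{n!}\int_{X\text{ consistent}}\mathsf P\bigl(\Pi\subset\mathcal Z(X)\bigr)\,\mathsf E\phi\bigl(\Pi\cap\mathcal Z(X)\bigr)\,\Lambda^n(dX).$$

Let $\mathcal Z^*$ be the set of possible calls that arrive after $t_b$ or have count less than $m+y_b$ at $t_b$. The gate at $t_b$ ensures that $\mathcal Z(X)\subset\mathcal Z^*$. For increasing $\phi$, comparison with the case $\phi=1$ gives

$$\mathsf E[\phi(\mathcal U_b);\mathcal T]\le\mathsf P(\mathcal T)\,\mathsf E\phi(\Pi\cap\mathcal Z^*).$$

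The last factor does not depend on the channel clocks, so we may average over them.

It remains to bound the mean number of calls in $\Pi\cap\mathcal Z^*$ with count $j$ at $t_{b+1}$. Calls arriving after $t_b$ contribute

$$\lambda\int_0^{T_b}\mathsf P(\mathrm{Po}(t)=j)\,dt=\lambda\,\mathsf P(\mathrm{Po}(T_b)>j).$$

By the same formula, the mean number of calls with any given count at $t_b$ is at most $\lambda$. Earlier calls therefore contribute at most $\lambda\,\mathsf P(j-m-y_b<\mathrm{Po}(T_b)\le j)$. The two contributions add up to the stated mean. ∎

## Appendix E. Proof of Lemma 5.1

Condition on $\mathcal G_b$, and write $h=h_b$, $h'=h_{b+1}$, $d=D_b$ and $T=T_b$. By (4.1) and (5.1), we have $\beta+2\eta\le s_1$ and $L\xi_{b+1}\le\eta T$.

**The case $y_b=0$.** Here $h\le d\le D_0+\delta h$, so $d\le2D_0$. Also $\xi_b\le1$, because $T_{b-1}\le h$. Since $V_{b+1}\le e^{s_1T}$, (4.5) gives

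$$\mathsf E[V_{b+1}\mid\mathcal G_b]\le e^{4LD_0+L}.$$

**The case $y_b>0$ and $T\le Md$.** Here $h'-h=T-\lfloor d\rfloor$. Every $x$ between $h$ and $h'$ satisfies $|x-h|\le Md$, and hence $d/2\le D(x)\le3d/2$. It follows that $\xi_{b+1}\le2M$ and $g(h)/2\le g(x)\le2g(h)$. So $F'(x)$ lies between

$$s_-=\beta-2Hg(h)\ge\beta/2\qquad\text{and}\qquad s_+=\beta-Hg(h)/2.$$

Whatever the sign of $h'-h$, the mean value theorem gives

$$e^{F(h')-F(h)}\le e^{s_-(T-d+1)}+e^{s_+(T-d+1)}.$$

For $s=s_\pm$, the assumption $\beta\le\gamma$ yields

$$s-\psi(s)=\frac{s(\gamma-s)}{c\nu-s}\ge\frac{\beta Hg(h)}{4c\nu}=(L+1)\frac{\log d}d.$$

By (4.5), $\mathsf E[e^{s(T-d+1)}\mid\mathcal G_b]\le e^{\beta+L\xi_b}/d$. Therefore

$$\mathsf E[V_{b+1};\,T\le Md\mid\mathcal G_b]\le\frac{2e^{\beta+2LM}}{D_0}V_b.$$

**The case $y_b>0$ and $T>Md$.** Here $h'\le h+T$, so

$$V_{b+1}\le e^{F(h)+(\beta+\eta)T}\le e^{F(h)+s_1T-\eta Md}.$$

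Since $\eta M=2L+1$, (4.5) gives

$$\mathsf E[V_{b+1};\,T>Md\mid\mathcal G_b]\le e^{-D_0}V_b.$$

Combining the three cases with (5.1), we obtain

$$\mathsf EV_{b+1}\le\tfrac12\mathsf EV_b+e^{4LD_0+L}.$$

As $V_0=1$, the lemma follows by induction. ∎
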